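\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}

\title[Facewise Selection by Convex Localization]
{Facewise Selection and Escape Rates by Convex Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

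\begin{document}

\begin{abstract}
We give a short proof of Nguyen's facewise selection theorem, which describes how minimizers escape to infinity when a convex function with an unattained infimum is tilted by a vanishing linear term. After rescaling, the tilted problem is an exterior penalty approximation of a fixed problem with a compact solution set. By convexity, one comparison on the boundary of a small neighborhood of that set confines all minimizers to the neighborhood. Coercivity, the selected directions, and the exact escape rate follow together, and one further inequality gives the optimal value. No a priori estimate on the minimizers is needed. The proof also shows that the expansion at infinity is required only near the selected directions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A finite convex function that is larger on the boundary of a bounded open set than at some point inside takes its minimum in that set. Once the location of the minimizers has been guessed, the guess can therefore be confirmed without examining the function anywhere else. We apply this principle to minimizers that diverge.

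Let $g$ be a finite convex function on a finite-dimensional space, with infimum zero and no minimizer. Suppose that
\[
  g(ru)=r\Psi(u)+\kappa(u)r^{-\nu}+o(r^{-\nu})
  \qquad(r\to\infty),
\]
uniformly over unit vectors $u$, where $\nu>0$ and the functions $\Psi\geq0$ and $\kappa>0$ are continuous. Let $h$ be a linear functional that is positive at the zeros of $\Psi$. The main result of Nguyen \cite[Theorem~4.3]{N2026} states that, as $\mu\downarrow0$, the minimizers of $g+\mu h$ have size of order $\mu^{-1/(\nu+1)}$, and that their directions approach the minimizers of $\kappa h^\nu$ on $\{\Psi=0\}$. It also gives the exact constants for the radius and for the optimal value.

The proof in \cite{N2026}, the only one we know of, tracks an unknown minimizer through a chain of estimates. It bounds $\Psi+\mu h$ from below on the whole sphere, shows by contradiction that the minimizer escapes, bounds its radius from both sides, and proves that $\Psi=O(\mu)$ in its direction. These estimates supply the compactness needed to extract a joint limit of three quantities. The limit is then identified from the equality cases in a chain of inequalities.

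We prove the full theorem in the opposite order, starting from the explicit compact set $A$ that the rescaled minimizers should approach. For small $\mu$, the rescaled objective is larger at distance $\eps$ from $A$ than at a fixed point of $A$. Convexity then places every minimizer within $\eps$ of $A$. The comparison takes place on a fixed compact set, so none of the preliminary estimates is needed. It also involves only directions near the selected ones, and so the theorem extends at no cost to functions whose expansion fails elsewhere; see Corollary~\ref{cor:local} and Example~\ref{ex:separable}.

The argument combines known devices. Localizing the minimizer of a rescaled convex function by a boundary comparison is a standard method in asymptotic statistics, where it removes the need for a separate consistency proof; see Pollard \cite{P1991} and Hjort and Pollard \cite{HP1993}. Our Lemma~\ref{lem:localization} is the chord argument of \cite[Lemma~2]{HP1993}, with a compact set in place of a point. The boundary comparison is the usual compactness argument for exterior penalties, as in Fiacco and McCormick \cite{FM1968}. The scale, the scaled form of the expansion, and the minimization along a ray are taken from \cite{N2026}. Our contribution is the observation that these devices make the a priori analysis unnecessary.

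Other work treats related selection questions. Anzellotti and Baldo \cite{AB1993} and Attouch \cite{A1996} identify limits of minimizers through variational limits of rescaled objectives. We share that viewpoint but use no theorem on variational convergence. Ji, Dud\'ik, Schapire, and Telgarsky \cite{JDST2020} prove directional convergence of regularization paths for classification losses with polynomial tails. Their infimum is also unattained, but their paths come from a norm constraint rather than a linear tilt.

Section~\ref{sec:preliminaries} fixes notation and proves the localization lemma. Section~\ref{sec:selection} states and proves the selection theorem. Section~\ref{sec:local} records the extension to local expansions.

\section{Convex-analytic preliminaries}\label{sec:preliminaries}

Let $X\neq\{0\}$ be a finite-dimensional real vector space with dual $X^*$. Distances and diameters refer to an arbitrary fixed norm $\norm{\cdot}_0$, whose unit sphere is $S_0$. A function on $X$ is \emph{coercive} if it tends to $+\infty$ as $\norm{x}_0\to\infty$. A convex function $f:X\to\R$ is continuous, and its conjugate and recession function are
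\[
  f^*(p):=\sup_{x\in X}\{p(x)-f(x)\},
  \qquad
  f^\infty(u):=\lim_{r\to\infty}\frac{f(ru)}{r}\in\R\cup\{+\infty\};
\]
see \cite[Sections~8, 10, and 12]{R1970}. The condition $p\in\dom f^*\setminus\ran\partial f$ means that $f-p$ is bounded below and has no minimizer.

The principle mentioned at the start of the paper will be used in the following form.

\begin{lemma}\label{lem:localization}
Let $\Phi:X\to\R$ be convex, let $A\subset X$ be compact, and let $a\in A$ and $\eps,\eta>0$. Suppose that $\Phi(z)\geq\Phi(a)+\eta$ whenever $\dist(z,A)=\eps$. Then $\Phi$ is coercive, and its minimizers form a nonempty compact subset of $\{y:\dist(y,A)<\eps\}$.
\end{lemma}

\begin{proof}
Let $\dist(y,A)\geq\eps$. By the intermediate value theorem, some point $z=a+t(y-a)$ with $0<t\leq1$ has $\dist(z,A)=\eps$. Since $t\norm{y-a}_0=\norm{z-a}_0\leq\eps+\diam A$, convexity gives
\[
  \Phi(y)-\Phi(a)
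  \geq\frac{\Phi(z)-\Phi(a)}{t}
  \geq\frac{\eta\norm{y-a}_0}{\eps+\diam A}>0.
\]
Hence no such $y$ is a minimizer, and $\Phi$ is coercive. Being continuous, $\Phi$ has a nonempty compact set of minimizers.
\end{proof}

\section{Facewise selection through convex localization}\label{sec:selection}

We keep the setting and notation of \cite[Section~4]{N2026}. Given a convex function $f:X\to\R$ and a slope $p_0\in\dom f^*\setminus\ran\partial f$, put
\[
  g:=f-p_0+f^*(p_0),
  \qquad
  \Psi:=f^\infty-p_0,
  \qquad
  \cU:=\{u\in S_0:\Psi(u)=0\}.
\]
The gap $g$ is convex and positive. Hence $\Psi=g^\infty$ is nonnegative on $X$, and $\Psi(su)=s\Psi(u)$ for $s>0$. The hypothesis at infinity is that of \cite[Assumption~4.1]{N2026}.

\begin{assumption}\label{ass:expansion}
The critical face $\cU$ is nonempty, and the restriction of $\Psi$ to $S_0$ is real-valued and continuous. For some $\nu>0$ and some continuous $\kappa:S_0\to(0,\infty)$,
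\begin{equation}\label{eq:expansion}
  r^\nu\bigl(g(ru)-r\Psi(u)\bigr)\longrightarrow\kappa(u)
  \qquad(r\to\infty),
\end{equation}
uniformly for $u\in S_0$.
\end{assumption}

Let $h\in X^*$ be positive on $\cU$, and write
\[
  m(\mu):=\inf_{x\in X}\{g(x)+\mu h(x)\},
  \qquad
  \alpha:=\frac{\nu}{\nu+1},
  \qquad
  \beta:=\frac1{\nu+1},
  \qquad
  C_\nu:=(\nu+1)\nu^{-\alpha}.
\]
For $u\in\cU$, set
\[
  M(u):=\kappa(u)^\beta h(u)^\alpha,
  \qquad
  s_*(u):=\left(\frac{\nu\kappa(u)}{h(u)}\right)^{\beta}.
\]
Differentiation in $s$ shows that, for $u\in\cU$ and $s>0$,
\begin{equation}\label{eq:ray}
  sh(u)+\kappa(u)s^{-\nu}\geq C_\nu M(u),
  \qquad\text{with equality exactly when }s=s_*(u).
\end{equation}
The continuous function $M$ attains its minimum $M_*>0$ over the compact set $\cU$ on a nonempty compact subset, denoted by $\cU_*$.

\begin{theorem}[{Nguyen \cite[Theorem~4.3]{N2026}}]\label{thm:selection}
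Suppose that Assumption~\ref{ass:expansion} holds and that $h\in X^*$ is positive on $\cU$. For all sufficiently small $\mu>0$, the function $g+\mu h$ is coercive and its minimizers form a nonempty compact subset of $X\setminus\{0\}$. Choose any minimizer and write it as $x_\mu=r_\mu u_\mu$, with $r_\mu>0$ and $u_\mu\in S_0$. The following hold as $\mu\downarrow0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $m(\mu)\sim C_\nu M_*\mu^\alpha$.
\item $\dist(u_\mu,\cU_*)\to0$ and $\Psi(u_\mu)/\mu\to0$.
\item From any sequence $\mu_j\downarrow0$ one can extract a subsequence on which $u_{\mu_j}$ converges to a point of $\cU_*$. Whenever $\mu_j\downarrow0$ and $u_{\mu_j}\to\bar u$, one has $\mu_j^\beta r_{\mu_j}\to s_*(\bar u)$.
\item If $\cU_*=\{u_*\}$, then $u_\mu\to u_*$ and $r_\mu\sim s_*(u_*)\mu^{-\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.}
Define a convex function $F_\mu$ on $X$ and a continuous function $F$ on $X\setminus\{0\}$ by
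\[
  F_\mu(y):=\mu^{-\alpha}(g+\mu h)(\mu^{-\beta}y),
  \qquad
  F(su):=sh(u)+\kappa(u)s^{-\nu}
  \quad(s>0,\ u\in S_0).
\]
For $y=su$ and $r=\mu^{-\beta}s$, we have
\[
  F_\mu(y)-F(y)-\Psi(y)/\mu
  =s^{-\nu}\Bigl[r^\nu\bigl(g(ru)-r\Psi(u)\bigr)-\kappa(u)\Bigr].
\]
Thus \eqref{eq:expansion} gives, as $\mu\downarrow0$,
\begin{equation}\label{eq:penalty}
  F_\mu=F+\Psi/\mu+o(1)
  \qquad\text{uniformly on compact subsets of }X\setminus\{0\}.
\end{equation}
By \eqref{eq:ray}, the minimum of $F$ over $\{y\neq0:\Psi(y)=0\}$ is $c:=C_\nu M_*$, and it is attained exactly on the compact set
\[
  A:=\{s_*(u)u:u\in\cU_*\}.
\]
Fix $a\in A$. By \eqref{eq:penalty}, $F_\mu(a)\to c$.

\smallskip
\emph{Step 2: localization.}
Let $0<\eps<\dist(0,A)$. The compact set $\Gamma:=\{z:\dist(z,A)=\eps\}$ avoids both $0$ and $A$, so at each of its points either $F>c$ or $\Psi>0$. Hence
\[
  \delta:=\min_\Gamma\,\max\{F-c,\Psi\}>0.
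\]
On $\Gamma$, the function $F+\Psi/\mu$ is therefore at least the smaller of $c+\delta$ and $\min_\Gamma F+\delta/\mu$, which is $c+\delta$ for small $\mu$. By \eqref{eq:penalty},
\[
  F_\mu\geq F_\mu(a)+\delta/2
  \qquad\text{on }\Gamma
\]
for all sufficiently small $\mu$. By Lemma~\ref{lem:localization}, $F_\mu$ is then coercive, and its minimizers form a nonempty compact set within distance $\eps$ of $A$. Undoing the scaling proves the first assertion of the theorem. Since $y_\mu:=\mu^\beta x_\mu$ minimizes $F_\mu$ and $\eps$ is arbitrarily small,
\begin{equation}\label{eq:localized}
  \dist(y_\mu,A)\longrightarrow0.
\end{equation}

\smallskip
\emph{Step 3: the asymptotic laws.}
By \eqref{eq:localized}, $y_\mu$ eventually stays in a compact neighborhood of $A$ that avoids $0$. The maps $F$ and $y\mapsto y/\norm{y}_0$ are uniformly continuous there, so $F(y_\mu)\to c$ and $\dist(u_\mu,\cU_*)\to0$. Now \eqref{eq:penalty} and minimality give
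\[
  c+\Psi(y_\mu)/\mu+o(1)=F_\mu(y_\mu)\leq F_\mu(a)=c+o(1).
\]
As $\Psi\geq0$, we obtain $\Psi(y_\mu)/\mu\to0$ and $\mu^{-\alpha}m(\mu)=F_\mu(y_\mu)\to c$. This proves (i) and, since $\Psi(u_\mu)=\Psi(y_\mu)/\norm{y_\mu}_0$, also (ii).

The subsequences in (iii) exist by (ii) and the compactness of $\cU_*$. If $u_{\mu_j}\to\bar u$, the bounded sequence $(y_{\mu_j})$ can cluster only at the point of $A$ with direction $\bar u$, namely $s_*(\bar u)\bar u$. Hence $\mu_j^\beta r_{\mu_j}=\norm{y_{\mu_j}}_0\to s_*(\bar u)$. Finally, (iv) is a special case of (ii) and (iii).
\end{proof}

\begin{remark}\label{rem:comparison}
The saving comes from convexity. Although convexity is a hypothesis of the theorem, the proof in \cite{N2026} uses only the continuity and positivity of $g$ together with Assumption~\ref{ass:expansion}. It thus applies to some nonconvex gaps, but it must exclude small radii, large radii, and noncritical directions by separate estimates, which occupy its Steps~1, 3, and~4. For convex $g$, the segment from $a$ to any such competitor crosses $\Gamma$, and one comparison excludes them all.
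\end{remark}

\section{Selection under local expansions}\label{sec:local}

The preceding proof uses \eqref{eq:penalty} only near $A$. The expansion may therefore fail in other directions, including part of the critical face. Let $f$, $p_0$, $g$, $\Psi$, and $\cU$ be as in Section~\ref{sec:selection}, without Assumption~\ref{ass:expansion}.

\begin{corollary}\label{cor:local}
Let $V$ be a relatively open subset of $S_0$ on which $\Psi$ is finite and continuous. Suppose that \eqref{eq:expansion} holds uniformly on compact subsets of $V$, for some $\nu>0$ and some continuous $\kappa:V\to(0,\infty)$. Let $h\in X^*$ be positive on $\cU\cap V$, and suppose that the minimizers of $M$ over $\cU\cap V$ form a nonempty compact set $\cU_*$, with minimum value $M_*$. Then all conclusions of Theorem~\ref{thm:selection} hold.
\end{corollary}

\begin{proof}
The compact set $A=\{s_*(u)u:u\in\cU_*\}$ lies in the open cone $W:=\{su:s>0,\ u\in V\}$. The proof of Theorem~\ref{thm:selection} applies with $W$ in place of $X\setminus\{0\}$, with $0<\eps<\dist(X\setminus W,A)$ in Step~2, and with the compact neighborhood in Step~3 chosen inside $W$.
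\end{proof}

The weaker hypothesis is already relevant for a separable sum of hyperbolic profiles.

\begin{example}[A separable model]\label{ex:separable}
On Euclidean $\R^n$ with $n\geq2$, let
\[
  f(x):=\sum_{i=1}^n\sqrt{1+x_i^2},
  \qquad
  p_0(x):=\sum_{i=1}^nx_i,
  \qquad
  h(x):=\sum_{i=1}^nh_ix_i,
\]
where every $h_i$ is positive. The function $f-p_0$ is positive and tends to zero along the ray through $(1,\dots,1)$. Thus $p_0\in\dom f^*\setminus\ran\partial f$, $g=f-p_0$, and $\Psi(u)=\sum_i(|u_i|-u_i)$. Since $\Psi(e_1)=0$ while $g(re_1)\to n-1$, Assumption~\ref{ass:expansion} fails for every $\nu>0$.

On $V:=\{u\in S_0:u_i>0\text{ for all }i\}$, however, $\Psi$ vanishes and
\[
  rg(ru)=\sum_{i=1}^n\frac1{\sqrt{u_i^2+r^{-2}}+u_i}
  \longrightarrow
  \kappa(u):=\sum_{i=1}^n\frac1{2u_i},
\]
uniformly on compact subsets, so $\nu=1$. By the Cauchy--Schwarz inequality,
\[
  M(u)^2=\kappa(u)h(u)\geq\frac12\Bigl(\sum_{i=1}^n\sqrt{h_i}\Bigr)^2,
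\]
with equality exactly when $u$ is proportional to $(h_1^{-1/2},\dots,h_n^{-1/2})$. Corollary~\ref{cor:local} yields
\[
  m(\mu)\sim\sqrt{2\mu}\,\sum_{i=1}^n\sqrt{h_i},
  \qquad
  (x_\mu)_i\sim(2\mu h_i)^{-1/2}.
\]
This agrees with the exact value $m(\mu)=\sum_i\sqrt{2\mu h_i-\mu^2h_i^2}$, obtained for small $\mu$ by minimizing in each coordinate.
\end{example}

\end{document}
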